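\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\large Where must the noise act? A sharp condition for stochastic stabilization of driftless nonholonomic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A driftless nonholonomic system with a prescribed smooth Ito noise vanishing at the origin is considered. The input vector fields are smooth, independent and bracket generating, and the design uses only the variables to be stabilized. We prove that a stochastic control Lyapunov function and a globally stabilizing static feedback, both smooth outside the origin, exist if and only if the set where the noise is nonzero accumulates at the origin and at infinity. Thus noise on a sequence of arbitrarily small disjoint balls is enough. The feedback can be made smooth everywhere if the noise may be attenuated near the origin. For the three-wheeled trolley of Zuyev and Vasylieva, an explicit continuous feedback with exponential decay is given.
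\end{abstract}

\section{Introduction}

Random disturbances can make a control problem solvable. A driftless system with independent input fields and fewer inputs than states has no smooth static stabilizer~\cite{Brockett}. The classical remedies are time-varying~\cite{Coron} and discontinuous~\cite{CLSS} feedback. Another remedy is noise, which allows a Lyapunov function to decrease in the mean at points where no control affects it. Once a stochastic control Lyapunov function is known, a feedback is supplied by the stochastic version~\cite{Florchinger} of the results of Artstein and Sontag~\cite{Artstein,Sontag}. Zuyev and Vasylieva~\cite{ZV} carried this scheme over to stabilization with respect to a part of the variables and applied it to a trolley with one randomized input. Their theorem assumes that a Lyapunov function exists. Since the noise in their trolley vanishes on a whole plane, one is led to ask for which noises this assumption can be met.

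The closest earlier work is that of Nishimura, Tanaka, Wakasa and Yamashita~\cite{NTWY}. They stabilize the Brockett integrator with a function that is concave across an axis and a noise that is nonzero along this axis, except at the origin. Further designs with artificial noise appear in~\cite{Nishimura,Hoshino}. Cesaroni~\cite{Cesaroni} shows that open-loop stabilizability persists under sufficiently small noise. For nonholonomic systems, stabilization of probability densities is obtained in~\cite{EB}. Recently, Elamvazhuthi~\cite{Elam} stabilized a point for fully actuated systems on domains and compact manifolds by a noise that is nondegenerate away from the target, and left the nonholonomic case for future work.

In this paper, we find exactly how far the scheme extends for bracket generating driftless systems with independent inputs. The noise must not vanish identically near the origin or near infinity, and nothing else is required. Its direction and rank, and the size and connectedness of its support, play no role. Necessity follows from a classical degree argument. The main contribution is the matching construction in Section~3, which moves all points where the control is ineffective into a prescribed sequence of small balls. Sections~4 and~5 treat the trolley. We show there that the candidate function of~\cite{ZV} does not suit the noise chosen in that paper, and we give one that does.

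\section{Notations and definitions}

Let $w(t)$ be a standard $d$-dimensional Wiener process, $d\ge1$. We study the Ito system
\begin{equation}\label{sys}
dy=g(y)u\,dt+\sigma(y)\,dw(t),\qquad y\in\R^m,\quad u\in\R^k,
\end{equation}
under the following standing assumptions, where smooth means $C^\infty$.
\begin{itemize}
\item[(A1)] $2\le k<m$. The columns $g_1,\dots,g_k$ of $g$ are smooth and linearly independent at every point. Together with their iterated Lie brackets, they span $\R^m$ at every point.
\item[(A2)] The map $\sigma:\R^m\to\R^{m\times d}$ is smooth, and $\sigma(0)=0$.
\end{itemize}
The system may drive further variables $z\in\R^p$, as the trolley drives its pendulum. We then assume $z$-extendability, that is, $z(t)$ exists as long as $y(t)$ does. All feedback laws and Lyapunov functions below depend on $y$ only. Hence $y$-stability of the whole system is a property of~\eqref{sys}.

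Put $\Omega=\R^m\setminus\{0\}$ and
$$U=\{y\in\R^m:\sigma(y)\ne0\}.$$
The noise is called \emph{matched} if the columns of $\sigma(y)$ lie in the range of $g(y)$ for all $y$. Vector fields act on functions by differentiation, and we write
$$\nabla_gV=(g_1V,\dots,g_kV)^T,\qquad
\cL_uV=u\cdot\nabla_gV+\tfrac12\operatorname{tr}(\sigma\sigma^TD^2V).$$
The control has no effect on $\cL_uV$ on the \emph{characteristic set} $\Sigma(V)=\{y\in\Omega:\nabla_gV(y)=0\}$. The class $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ of the unbounded ones.

\begin{definition}
A function $V\in C(\R^m)\cap C^2(\Omega)$ is a $y$-stochastic control Lyapunov function ($y$-SCLF) if, for some $\beta_1,\beta_2\in\mathcal K_\infty$ and $\alpha\in\mathcal K$,
$$\beta_1(\|y\|)\le V(y)\le\beta_2(\|y\|),\qquad \inf_u\cL_uV(y)\le-\alpha(\|y\|)\qquad(y\in\Omega).$$
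It has the small control property if, for each $\varepsilon>0$, the last inequality remains true near the origin when the infimum is restricted to $\|u\|<\varepsilon$.
\end{definition}

This is a global form of Definitions~1 and~2 of~\cite{ZV}, except that, as in~\cite{Khas}, no derivatives are required at the origin. We will say when $V$ is $C^2$ there as well.

For a feedback $u=h(y)$ that is smooth on $\Omega$, the solution $y^\xi(t)$ starting at $\xi\in\Omega$ is unique until it leaves $\Omega$. If it reaches the origin in finite time, we keep it there.

\begin{definition}
The closed-loop system is globally asymptotically $y$-stable in probability if
$$\lim_{\xi\to0}P\{\sup_{t\ge0}\|y^\xi(t)\|>\varepsilon\}=0\quad\text{for each }\varepsilon>0,$$
and, for every $\xi$, almost surely $y^\xi(t)$ exists for all $t\ge0$ and tends to $0$.
\end{definition}

We use three classical results.
\begin{itemize}
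\item \emph{The Chow--Rashevskii theorem}~\cite{Montgomery}. For a bracket generating family on a connected open set, any two points are joined in that set by finitely many arcs of trajectories of the family, run in either direction. The associated sub-Riemannian distance is finite and continuous.
\item \emph{Thom's transversality theorem}~\cite{Hirsch}. The smooth functions on $\Omega$ whose jets avoid a given submanifold of codimension greater than $m$ in a jet space are dense in the Whitney topology.
\item \emph{Brockett's theorem}~\cite{Brockett}. If $0$ is an asymptotically stable equilibrium of a $C^1$ vector field $X$, then the image under $X$ of each neighborhood of $0$ contains a neighborhood of $0$.
\end{itemize}

\section{Main result}

\begin{theorem}\label{main}
Under {\rm(A1)} and {\rm(A2)}, the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] The set $U$ is unbounded, and $0\in\overline U$.
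\item[\rm(ii)] System~\eqref{sys} has a $y$-SCLF.
\item[\rm(iii)] Some feedback $h\in C^\infty(\Omega;\R^k)$ makes~\eqref{sys} globally asymptotically $y$-stable in probability.
\item[\rm(iv)] There are $h\in C^\infty(\R^m;\R^k)$ with $h(0)=0$, and $\kappa\in C^\infty(\R^m)$ with $0<\kappa\le1$ on $\Omega$ and $\kappa=1$ for $\|y\|\ge1$, such that
$$dy=g(y)h(y)\,dt+\kappa(y)\sigma(y)\,dw(t)$$
is globally asymptotically $y$-stable in probability.
\end{itemize}
The function in {\rm(ii)} can be chosen smooth on $\Omega$. For matched noise it can be chosen smooth on $\R^m$, and so that it is also a $y$-SCLF with the small control property for the noise $\kappa\sigma$, with $\kappa$ as in {\rm(iv)}.
\end{theorem}

The feedback in (iii) is not claimed to be bounded near the origin.

Every $y$-SCLF satisfies $\Sigma(V)\subset U$, so the main task is to move a characteristic set into $U$. Lemma~\ref{plane} reduces this task to two inputs, and Lemma~\ref{push} performs the motion. Lemma~\ref{ball} then makes the function concave in the direction of the noise. In the proofs, $x$ denotes a point of $\Omega$.

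\begin{lemma}\label{plane}
Let $W_j\Subset\Omega$ be a locally finite family of connected open sets. Let $K_j\subset W_j$ be compact, and let $G_j\subset W_j$ be open and nonempty. There is a smooth field $Z=g_2+\sum_{i\ge3}a_ig_i$ on $\Omega$ such that, for all $j$, each point of $K_j$ is joined to $G_j$ within $W_j$ by finitely many arcs of trajectories of $\pm g_1$ and $\pm Z$.
\end{lemma}

\begin{proof}
For $k=2$ this is the Chow--Rashevskii theorem. Let $k\ge3$, and put $f_1=g_1$, $f_2=g_2$, and $f_i=g_2+g_i$ for $i\ge3$. These fields are bracket generating. By compactness, finitely many concatenations of flows of the $\pm f_i$ suffice to steer all points of $K_j$ into $G_j$. We may assume that the paths stay in a compact subset of $W_j$ and end in a compact subset of $G_j$.

Let $\phi_t$ be the flow of $g_1$. We claim that, for small enough $\delta_j>0$, the following condition on $Z$ is sufficient:
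\begin{itemize}
\item[$(*)$] for each $x\in\overline W_j$ and $i\ge2$, there is $t\in[0,\delta_j]$ such that $Z=f_i$ near $\phi_t(x)$.
\end{itemize}
Indeed, starting from $x$, follow $g_1$ for this time $t$, then $\pm Z$ for a time $\tau$, and then $-g_1$ for time $t$. For $\tau\le\tau_0$, the result is the flow of the pulled-back field $\pm\phi_t^*f_i$ for time $\tau$. By compactness, $t$ can be selected so that one $\tau_0>0$ serves all $x\in\overline W_j$. Moreover, $\|\phi_t^*f_i-f_i\|\le C_j\delta_j$, where $C_j$ does not depend on $Z$. Repeat this maneuver along each arc of $\pm f_i$. By Gr\"onwall's inequality, we follow each of the chosen paths with an error $O(\delta_j)$, uniformly in $Z$. This proves the claim.

Decrease the $\delta_j$ so that the sets $W_j^+=\phi_{[0,\delta_j]}(\overline W_j)$ form a locally finite family of compact subsets of $\Omega$. By Thom's theorem, there is a smooth $\varphi$ with $|\varphi(x)-\log\|x\||<1$ such that $g_1\varphi,g_1^2\varphi,\dots,g_1^{m+1}\varphi$ have no common zero. Then $\varphi$ is nonconstant on every arc of $g_1$. By compactness, its oscillation on each arc $\phi_{[0,\delta_j]}(x)$, $x\in\overline W_j$, is at least some $\varepsilon_j>0$.

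Since $\varphi$ is proper, the sets $\varphi(W_j^+)$ form a locally finite family in $\R$. Hence there is a smooth $A:\R\to\R^{k-2}$ that takes the value $0$, and each standard basis vector, on an open subinterval of every interval of length $\varepsilon_j$ in $\varphi(W_j^+)$. The choice $(a_3,\dots,a_k)=A\circ\varphi$ gives $(*)$.
\end{proof}

Let $E$ be a smooth field of two-dimensional planes on $\Omega$. A \emph{pair} $(X,V)$ consists of a smooth nowhere vanishing section $X$ of $E$ and a function $V\in C^\infty(\Omega)$. Its \emph{bad set} is
$$S(X,V)=\{x\in\Omega:XV(x)\ge0\}.$$
Let $W\Subset\Omega$ be open. A \emph{$W$-modification with error $\varepsilon$} is a pair $(X',V')$ that equals $(X,V)$ outside a compact subset of $W$ and satisfies
$$\inf_WV-\varepsilon\le V'\le\sup_WV+\varepsilon\quad\text{on }W.$$
For open sets $N,N'\subset W$, we write $N\rightsquigarrow N'$ if the following holds. For every open $O\subset\Omega$ and every $\varepsilon>0$, each pair with bad set in $O\cup N$ has a $W$-modification with error $\varepsilon$ whose bad set lies in $O\cup N'$. Applying the definition twice shows that this relation is transitive, and that $N_1\rightsquigarrow N'$ and $N_2\rightsquigarrow N'$ imply $N_1\cup N_2\rightsquigarrow N'$.

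\begin{lemma}\label{push}
Let $x$ and $x'$ be joined in $W$ by an arc of a trajectory of a nowhere vanishing smooth section $Z$ of $E$. For every open neighborhood $N'\subset W$ of $x'$, there is an open neighborhood $N\subset W$ of $x$ with $N\rightsquigarrow N'$.
\end{lemma}

It is essential that $N$ does not depend on the pair. The proof cuts the bad set into thin layers by a rapid oscillation, a device familiar from convex integration~\cite{Gromov}. In a thin layer, $E$ is close to an integrable plane field, and the bad set can be slid along its leaves.

\begin{proof}
By subdivision and transitivity, we may assume that the arc lies in a coordinate cube $Q\subset W$ of the following kind. The coordinates are $(s,q,r)\in\R\times\R\times\R^{m-2}$, we have $Z=\partial_s$, and $E$ is spanned by $Z$ and a field $Y$ with $Ys=0$, $Yq=1$. Let $x=(s_0,0,0)$, $x'=(s_1,0,0)$, and $A_\rho=\{|q|<\rho,\ \|r\|<\rho\}$. Choose open intervals $I_0\ni s_0$, $I'\ni s_1$, $I_1$, $I$ and a number $\rho>0$ such that
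$$I_0\cup I'\Subset I_1\Subset I,\qquad P:=\overline I\times\overline A_{4\rho}\subset Q,\qquad I'\times A_{4\rho}\subset N'.$$
Put $N=I_0\times A_\rho$. Consider a pair with $S=S(X,V)\subset O\cup N$, and write $X=aZ+bY$ in $Q$.

\emph{Step 1: we arrange that $b\ne0$ on $S\cap P$.}
Take an open set $P'$ with $P\subset P'\Subset Q$. Assign to each point of $P'$ the Taylor polynomial of degree $m$ of $-b$ in the variable $s$ at that point. This is a smooth map from dimension $m$ to dimension $m+1$, so it misses some arbitrarily small polynomial $\pi(s)$. Add $\chi\pi(s)Y$ to $X$, where $\chi\in C_c^\infty(Q)$ equals $1$ on $P'$. For small $\pi$, the new $X$ has no zeros, and still $S\subset O\cup N$. The new $b$ vanishes identically on no $s$-segment in $P'$. An arc of $X$ contained in $\{b=0\}$ would be such a segment, so $P'$ contains no such arc.

Let $\phi_t$ now be the flow of $X$, and put $G=(O\cup N)\cap P'\cap\{b\ne0\}$. Take a nonnegative $\psi\in C_c^\infty((O\cup N)\cap P')$ with $\psi>XV$ on $S\cap P$. For any small $\tau>0$, each point of $\supp\psi$ is in $G$ at some time in $[0,\tau]$. A partition of unity therefore gives a finite sum $\psi=\sum\psi_l$ with $\psi_l\ge0$ and $\phi_{t_l}(\supp\psi_l)\subset G$, where $0\le t_l\le\tau$. Replace $V$ by
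$$V-\sum_l\int_0^{t_l}\psi_l\circ\phi_{-t}\,dt .$$
The change has compact support in $P'$ and size at most $\tau\max\psi$. The derivative of the new function along $X$ is $XV-\psi+\sum\psi_l\circ\phi_{-t_l}$. Thus the new bad set lies in $G\cup(S\setminus P)$, as required. We keep the notation $X,V,S$.

\emph{Step 2: we cut the bad set into layers.}
Choose smooth $\chi_1,\chi_2\ge0$, with compact supports in $N\cap\{b\ne0\}$ and $O\cap Q\cap\{b\ne0\}$ respectively, such that $\chi_1+\chi_2>XV$ on $S\cap P$. Since $S\setminus O\subset N\subset P$, we have
\begin{equation}\label{margins}
XV-\chi_1-\chi_2<0\ \text{ on }P,\qquad XV-\chi_1<0\ \text{ on }\Omega\setminus O.
\end{equation}
Let $\omega$ be a smooth $1$-periodic function with $\omega'(t)=1$ whenever $\dist(t,\mathbb Z)\ge1/10$. For small $\eta>0$, put
$$V_\eta=V-\eta\frac{\chi_1}{b}\,\omega\Big(\frac q\eta\Big)-\eta\frac{\chi_2}{b}\,\omega\Big(\frac q\eta-\frac12\Big).$$
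Then $V_\eta=V+O(\eta)$, the first derivatives of $V_\eta$ are bounded on $P$ uniformly in $\eta$, and
$$XV_\eta=XV-\chi_1\,\omega'(q/\eta)-\chi_2\,\omega'(q/\eta-1/2)+O(\eta).$$
Let $T=\supp\chi_1\cap\{\dist(q,\eta\mathbb Z)\le\eta/10\}$. By~\eqref{margins} and compactness, there is $c>0$ such that, for all small $\eta$,
\begin{gather}
S(X,V_\eta)\subset O\cup T,\label{layers}\\
XV_\eta\le-c\quad\text{on }\big(P\cap\{\dist(q,\eta\mathbb Z)\le\eta/3\}\big)\setminus T.\label{good}
\end{gather}

\emph{Step 3: we slide each layer into $N'$.}
Below, $C$ denotes constants independent of $\eta$ and of the later choices. For each $q_i\in\eta\mathbb Z$ with $|q_i|\le2\rho$, introduce new coordinates by the map $(s,q,r)\mapsto\exp(qY)(s,q_i,r)$ on the box
$$R=\overline I\times[-\eta/3,\eta/3]\times\{\|r\|\le3\rho\}.$$
This map has the form $(s,q_i+q,r+O(\eta))$. Its first derivatives and those of its inverse are uniformly bounded. For small $\eta$, the images of the boxes are disjoint, lie in $I$-closure times $A_{4\rho}$, hence in $P$, and cover $T$. In the new coordinates, the part of $T$ in a box lies in
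$$R_0=\overline I_0\times[-\eta/10,\eta/10]\times\{\|r\|\le2\rho\}.$$
We work in one box. There $Y=\partial_q$ and $Z=\partial_s+e\cdot\partial_r$, where $\|e\|\le C|q|$ because $e=0$ at $q=0$. The field $\Xi=a\partial_s+b\partial_q$ has no zeros. By~\eqref{good}, for small $\eta$,
\begin{equation}\label{leaf}
\Xi V_\eta\le-c/2\quad\text{on }R\setminus R_0.
\end{equation}

We use two diffeomorphisms of $R$, both equal to the identity near $\partial R$. The first, $\Phi$, changes only $s$, satisfies $\Phi^{-1}(R_0)\subset\{s\in I'\}$, and is supported in
$$R_1=\overline I_1\times[-\eta/5,\eta/5]\times\{\|r\|\le5\rho/2\}.$$
For $\Phi^{-1}$ one can take a long-time flow of a cutoff of $(s_1-s)\partial_s$. The second is
$$\Theta(s,q,r)=(s,\theta,r),\qquad\theta=(1-\zeta(s,r))\,q+\zeta(s,r)\,\theta_0(q).$$
Here $0\le\zeta\le1$ is a fixed smooth function with compact support in $I\times\{\|r\|<3\rho\}$, equal to $1$ on $\overline I_1\times\{\|r\|\le5\rho/2\}$. The map $\theta_0$ is an increasing diffeomorphism of $[-\eta/3,\eta/3]$, equal to the identity near the ends, that takes $[-\delta,\delta]$ onto $[-\eta/5,\eta/5]$. The small number $\delta>0$ will be chosen last. Note that $\partial_q\theta>0$ and $\|\partial_r\theta\|\le C\eta$.

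The map $\Psi=\Phi\circ\Theta$ preserves $r$, so the pullback of $\Xi$ has the form $\Psi^*\Xi=a'\partial_s+b'\partial_q$. Define
$$X'=a'Z+b'Y,\qquad V'=V_\eta\circ\Psi.$$
Then $X'$ is a nowhere vanishing section of $E$, and $(X',V')=(X,V_\eta)$ near $\partial R$. Moreover,
\begin{equation}\label{error}
X'V'=(\Xi V_\eta)\circ\Psi+a'\,e\cdot\partial_rV'.
\end{equation}
To estimate the last term, let $\widetilde V=V_\eta\circ\Phi$, and let $\tilde a$ be the $s$-component of $\Phi^*\Xi$. Since $\Theta$ preserves $s$,
$$a'=\tilde a\circ\Theta,\qquad\partial_rV'=(\partial_r\widetilde V)\circ\Theta+\big((\partial_q\widetilde V)\circ\Theta\big)\,\partial_r\theta .$$
Outside $R_1$, the map $\Phi$ is the identity. Hence, at points that $\Theta$ maps outside $R_1$, the last term of~\eqref{error} is at most $C\eta$ in absolute value. At points that $\Theta$ maps into $R_1$, we have $\zeta=1$ and so $|q|\le\delta$. There this term is bounded by $C'\delta$, where $C'$ depends on $\eta$ and $\Phi$ but not on $\delta$.

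Choose first $\eta$, then $\Phi$, and then $\delta$, so that both bounds are less than $c/2$. By~\eqref{leaf}, the bad set of $(X',V')$ in $R$ lies in
$$\Psi^{-1}(R_0)\subset R\cap\{s\in I'\}\subset N'.$$
Do this in every box. By~\eqref{layers}, the resulting bad set lies in $O\cup N'$. Steps~1 and~2 change $V$ by arbitrarily small amounts, and Step~3 preserves its range on each box. The error can therefore be made less than any $\varepsilon>0$.
\end{proof}

The next proof uses inf-convolution in the way it is used for nonsmooth control Lyapunov functions in~\cite{CLSS,Rifford}.

\begin{lemma}\label{ball}
Let $\overline B$ be a closed ball, with interior $B$, in a chart of $\Omega$ in which one column of $\sigma$ equals $\partial/\partial x_1$. Let $V\in C^\infty(\Omega)$, and let $K\subset B$ be a nonempty compact set containing $\Sigma(V)\cap\overline B$. Suppose that $V(a)<\min_KV$ for some $a\in B$. Then there is $\widetilde V\in C^\infty(\Omega)$, equal to $V$ outside a compact subset of $B$, such that
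$$\min_{\overline B}V-1\le\widetilde V\le\max_{\overline B}V+1\ \text{ on }B,\qquad
\cL_0e^{\widetilde V}\le-e^{\widetilde V}\ \text{ on }\Sigma(\widetilde V)\cap B.$$
\end{lemma}

\begin{proof}
We work in the chart. Take concentric balls $B_0\Subset B_1\Subset B_2\Subset B_3\Subset B$ with $K\cup\{a\}\subset B_0$, and put $2\varepsilon=\min_KV-V(a)$.

For a continuous weight $\ell>0$ on $\overline B$, let $d_\ell(x)$ be the infimum of $\int\ell(\gamma)\|u\|\,dt$ over the curves $\dot\gamma=g(\gamma)u$ that join $x$ to $a$ in $B$. This function is continuous. By the Chow--Rashevskii theorem in $B_0$, we have $d_\ell<\varepsilon$ on $K$ if $\ell$ is small on $B_0$. Taking $\ell$ large on a spherical layer in $B_1\setminus\overline B_0$, we also get $d_\ell>\max_{\overline B}V-V(a)$ on $B\setminus B_1$. The continuous function
$$F=\min\{V,\ V(a)+\varepsilon+d_\ell\}$$
then equals $V$ at $a$ and outside $B_1$, so it extends to $\overline B$. It satisfies $F<V$ on $K$ and $\min_{\overline B}V\le F\le V$.

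There is $c>0$ with the following property: if $\varphi$ is smooth and $F-\varphi$ has a local minimum at $x\in B$, then
\begin{equation}\label{slope}
\|\nabla_g\varphi(x)\|\ge c.
\end{equation}
Indeed, if $F(x)=V(x)$, then $\nabla\varphi(x)=\nabla V(x)$, and the compact set $\{F=V\}$ misses $\Sigma(V)$. If $F(x)<V(x)$, then $x\ne a$ and $F-d_\ell$ is constant near $x$. Follow a curve that is minimizing up to $t^2$ for a small time $t$, with $\|u\|=1$. This decreases $d_\ell$, and hence $\varphi$, by at least $t\min\ell-t^2$. Letting $t\to0$ gives $\|\nabla_g\varphi(x)\|\ge\min\ell$.

Fix $\chi\in C_c^\infty(B_3)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline B_2$. Put $A=\overline B_3\setminus B_2$, and let $\nu>0$ be small. For $x\in\overline B_3$ and $v\in\overline B$, define
$$Q_v(x)=F(v)+\tfrac\Lambda2\|x-v\|^2,\qquad F_\Lambda(x)=\min_vQ_v(x).$$
A minimizer $v$ satisfies $\Lambda\|x-v\|^2\le2(F(x)-F(v))$. Thus $\|x-v\|$, and then $\Lambda\|x-v\|^2$, tend to zero uniformly as $\Lambda\to\infty$. In particular, $v\in B$ for large $\Lambda$. Applying~\eqref{slope} at $v$ gives $\|g(v)^T\Lambda(x-v)\|\ge c$. Replacing $g(v)$ by $g(x)$ changes this quantity by $O(\Lambda\|x-v\|^2)$. If $x\in A$, then $F=V$ near $v$, so $\Lambda(x-v)=\nabla V(v)$. We can therefore fix $\Lambda$ such that $|F_\Lambda-F|<\nu$ and every minimizer satisfies
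\begin{equation}\label{near}
\|\nabla_gQ_v(x)\|>c/2,\qquad\text{and}\qquad\|\nabla Q_v(x)-\nabla V(x)\|<\nu\ \text{ if }x\in A.
\end{equation}
By compactness, there is $\mu\in(0,\nu)$ such that~\eqref{near} holds whenever $Q_v(x)\le F_\Lambda(x)+\mu$.

Choose $v_1,\dots,v_n$ \emph{with distinct first coordinates} such that $\min_iQ_{v_i}\le F_\Lambda+\mu/2$ on $\overline B_3$. For $\tau>0$, put
$$G=-\tau\log\sum_ie^{-Q_{v_i}/\tau},\qquad p_i=e^{(G-Q_{v_i})/\tau}.$$
Then $\sum p_i=1$, and
\begin{equation}\label{soft}
\nabla G=\sum_ip_i\nabla Q_{v_i},\qquad
D^2G=\Lambda\,\mathrm{Id}-\frac{\Lambda^2}\tau\sum_{i<j}p_ip_j(v_i-v_j)(v_i-v_j)^T.
\end{equation}
As $\tau\to0$, we have $G\to\min_iQ_{v_i}$ uniformly. Also, $p_i(x)\le e^{-\mu/(2\tau)}$ whenever $Q_{v_i}(x)>F_\Lambda(x)+\mu$. Hence, for small $\tau$, we have $|G-F|<2\nu$ on $\overline B_3$ and $\|\nabla G-\nabla V\|<2\nu$ on $A$. If $\nu$ was chosen small enough, the function
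$$\widetilde V=\chi G+(1-\chi)V$$
obeys the required bounds and has no characteristic points in $\overline B\setminus B_2$.

Now let $x\in B_2$ and $\nabla_gG(x)=0$. The largest weight $p_i(x)$ belongs to an index that minimizes $Q_{v_i}(x)$, and~\eqref{near} holds for this index. By~\eqref{soft}, this weight is at most $1-c_1$, where $c_1>0$ is independent of $x$ and $\tau$. It is also at least $1/n$, so $\sum_{i<j}p_ip_j\ge c_1/n$.

In the chart, $\cL_0$ has bounded coefficients, and its second-order coefficient matrix dominates $\frac12e_1e_1^T$, where $e_1$ is the first basis vector. The gradient of $G$ is bounded independently of $\tau$. Since the $v_i$ have distinct first coordinates,~\eqref{soft} yields
$$e^{-G}\cL_0e^G(x)\le C-c_2/\tau,$$
with $C$ and $c_2>0$ independent of $x$ and $\tau$. It remains to take $\tau$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{(i) implies (ii).}
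Choose disjoint closed coordinate balls $\overline B_j\subset U$, $j\in\mathbb Z$, that tend to the origin as $j\to-\infty$ and to infinity as $j\to+\infty$. By the flow-box theorem, we may assume that each is as in Lemma~\ref{ball}. Pick distinct points $a_j,b_j\in B_j$.

There is a diffeomorphism $\Gamma$ of $\Omega$ with $\|\Gamma(a_j)\|=e^{j-20}$ and $\|\Gamma(b_j)\|=e^j$. To construct it, join each marked point to its target sphere by a smooth embedded arc. Keep the norm along the arc between half the smaller and twice the larger of the norms of its ends. The arcs then form a locally finite family. Since $m\ge3$, they can be chosen disjoint. Now move each point along its arc, inside disjoint and locally finite neighborhoods of the arcs.

The function $V_0=\log\|\Gamma\|$ is proper on $\Omega$. Its values at the $b_j$ show that it tends to $-\infty$ at the origin and to $+\infty$ at infinity. Put
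$$K_j=\{|V_0-j|\le1/2\},\qquad W_j=\{|V_0-j|<1\}.$$
The $K_j$ are compact and cover $\Omega$. The $W_j$ are connected and relatively compact, and they form a locally finite family. Those with indices of the same parity are disjoint. Let $G_j\Subset B_j\cap W_j$ be an open neighborhood of $b_j$.

Take $Z$ from Lemma~\ref{plane}, and let $E$ be spanned by $g_1$ and $Z$. Apply Lemma~\ref{push} backwards along the paths given by Lemma~\ref{plane}. Each point of $K_j$ then has a neighborhood $N$ with $N\rightsquigarrow G_j$ in $W_j$. A finite union gives an open set $N_j$ with
$$K_j\subset N_j\subset W_j,\qquad N_j\rightsquigarrow G_j\ \text{ in }W_j.$$

Start from the pair $(g_1,V_0)$. For each even $j$, use this relation with $O=\bigcup_{i\ne j}N_i$ and error $1$. The modifications have disjoint, locally finite supports, so they can be made simultaneously. We obtain a pair $(X_1,V_1)$ with
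$$|V_1-V_0|\le3,\qquad S(X_1,V_1)\subset\bigcup_{i\text{ odd}}N_i\cup\bigcup_{i\text{ even}}G_i.$$
Do the same for each odd $j$, taking for $O$ the last union without the term $N_j$. We obtain a pair $(X_2,V_2)$ with $|V_2-V_0|\le6$. Since $X_2$ takes values in the range of $g$,
$$\Sigma(V_2)\subset S(X_2,V_2)\subset\bigcup_jG_j.$$

We have $V_2\ge j-7$ on $\overline G_j$, whereas $V_2(a_j)\le j-14$. Thus Lemma~\ref{ball} applies in each $B_j$ with $K=\overline G_j$. The resulting function $V_3$ still tends to $-\infty$ at the origin and to $+\infty$ at infinity, by the bounds in that lemma. Put $V=e^{V_3}$ and $V(0)=0$. This function is continuous, positive definite and radially unbounded, so it has bounds $\beta_1,\beta_2\in\mathcal K_\infty$. On $\Sigma(V)$ we have $\cL_uV\le-V$, and elsewhere in $\Omega$ we have $\inf_u\cL_uV=-\infty$. Hence $V$ is a $y$-SCLF, smooth on $\Omega$.

For matched noise, we flatten $V$ at the origin as in~\cite{LSW}. Take a smooth locally finite partition of unity $\{\psi_n\}_{n\ge0}$ on $(0,\infty)$ in which $\psi_0$ vanishes near $0$ and equals $1$ on $[1,\infty)$, and the other $\psi_n$ have compact supports. Put $H(t)=\sum\varepsilon_n\int_0^t\psi_n$, with $\varepsilon_0=1$. If the $\varepsilon_n>0$ decrease fast enough, the series for $H(V)$ converges with all derivatives, so $H(V)\in C^\infty(\R^m)$. On $\Sigma(H(V))=\Sigma(V)$ we have $\sigma^T\nabla V=0$, and therefore
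$$\cL_0H(V)=H'(V)\cL_0V\le-H'(V)V.$$
The function $H'(V)V$ is positive on $\Omega$ and radially unbounded. Thus $H(V)$ is a $y$-SCLF.

\medskip
\emph{(ii) implies (iii) and (iv).}
Near each point of $\Omega$, some constant control gives $\cL_uV<-\alpha/2$. A partition of unity yields $h\in C^\infty(\Omega;\R^k)$ with $\cL_hV\le-\alpha/2$. Put $\kappa(y)=\sum\varepsilon_n\psi_n(\|y\|)$, with $\psi_n$ as above, $\varepsilon_0=1$, and new $\varepsilon_n\in(0,1]$. If these decrease fast enough, then $\kappa$ and $\kappa h$ extend smoothly by zero to the origin. The system with feedback $\kappa^2h$ and noise $\kappa\sigma$ has generator $\kappa^2\cL_h$. Since $\kappa^2\alpha/2$ dominates a function of class $\mathcal K$ of $\|y\|$, the function $V$ is a $y$-SCLF with the small control property for the noise $\kappa\sigma$.

For both closed-loop systems, the generator applied to $V$ is continuous and negative on $\Omega$. The usual argument~\cite{Khas} now applies. Let $\tau_n$ be the exit time from $\{1/n<V<n\}$. Dynkin's formula shows that $\tau_n$ has finite mean. Up to the time $\tau_\infty=\lim\tau_n$, the process $V(y^\xi(t))$ is a nonnegative local supermartingale. Hence
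$$P\{\sup_tV(y^\xi(t))\ge\varepsilon\}\le V(\xi)/\varepsilon,$$
and $V(y^\xi(t))$ almost surely has a finite limit as $t\uparrow\tau_\infty$. For large $n$, its value at $\tau_n$ is $1/n$ or $n$, so the limit is $0$. This proves (iii) and (iv).

\medskip
\emph{Each of (iii) and (iv) implies (i).}
Suppose first that $\sigma=0$ near the origin. Solutions are deterministic until they leave a small ball, so the exit probability is $0$ or $1$. Thus the origin is asymptotically stable for $\dot y=gh$. Multiplying $h$ by a positive function as above, we make it smooth at the origin without changing the orbits in $\Omega$. If $v$ is not in the range of $g(0)$, then no nonzero multiple of $v$ is in the range of $g(y)$ for $y$ near $0$. This contradicts Brockett's theorem.

Suppose now that $\sigma=0$ outside a ball. We compute a degree in two ways, by a classical argument (cf.~\cite{KZ}). Let $X$ be a smooth field on $\R^m$ that equals $gh$ outside this ball, and let $\phi_t$ be its flow. Every trajectory of $X$ visits a slightly larger open ball $B$ at some positive time. Cover $\overline B$ by finitely many compact sets $C_l$ with $\phi_{t_l}(C_l)\subset B$, $t_l>0$. All forward trajectories from $\overline B$ then stay in the compact set $C=\bigcup_l\phi_{[0,t_l]}(C_l)$.

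Take a sphere centered at $0$ that has $C$ strictly inside. It contains no equilibria or periodic points, and $\phi_T$ maps it into $C$ for large $T$. The maps $(\phi_t(y)-y)/t$, $0<t\le T$, show that $X$ is homotopic to $-y$ on this sphere through nowhere vanishing maps. Its degree there is therefore $(-1)^m$. On the other hand, $g(ty)h(y)$, $0\le t\le1$, is a nowhere vanishing homotopy between $X$ and a map with values in a proper subspace. So the degree is $0$, a contradiction.
\end{proof}

There is also a local version. Suppose that we only require, for each $\varepsilon>0$,
$$P\{\sup_t\|y^\xi(t)\|\le\varepsilon\ \text{ and }\ y^\xi(t)\to0\}\to1\quad\text{as }\xi\to0.$$
A feedback as in (iii) or (iv) achieves this if and only if $0\in\overline U$. Necessity is proved as above. For sufficiency, apply Theorem~\ref{main} after changing $\sigma$ outside the unit ball.

\section{Three-wheeled trolley with noise on a sequence of balls}

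Consider the trolley carrying a pendulum from~\cite[Section~5]{ZV}. We write $y_1,y_2,y_3$ for its position variables, and $z_1,z_2$ for the angle and angular velocity of the pendulum. If the noise $\vartheta(y)\dot w$ is added to the second input, the equations are
\begin{equation}\label{trolley}
\begin{aligned}
dy_1&=u_1\,dt,\qquad dy_2=u_2\,dt+\vartheta(y)\,dw,\qquad dy_3=y_2u_1\,dt,\\
dz_1&=z_2\,dt,\\
dz_2&=\big((u_2+u_1y_3+u_1\sin z_1)u_1\cos z_1-\sin z_1\big)dt+\vartheta(y)u_1\cos z_1\,dw.
\end{aligned}
\end{equation}
For bounded $y$ and $u$, the coefficients are globally Lipschitz in $z$, which gives $z$-extendability. The $y$-equations have the form~\eqref{sys} with
$$g_1=\partial_1+y_2\partial_3,\qquad g_2=\partial_2,\qquad\sigma=\vartheta g_2.$$
Since $[g_2,g_1]=\partial_3$, assumption (A1) holds.

Take any radii $0<r_j<2^{j-2}$, $j\in\mathbb Z$, however small. Let $\vartheta$ be a smooth function that is nonzero exactly on the disjoint open balls with centers $(2^j,0,0)$ and radii $r_j$. By Theorem~\ref{main}, the trolley has a $y$-SCLF of class $C^\infty(\R^3)$. After attenuation of the noise near the origin, a smooth static feedback makes it globally asymptotically $y$-stable in probability. The motion between the balls is deterministic. Both conclusions fail if the noise is switched off in all balls with $j<j_0$, or in all balls with $j>j_0$.

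In this example, every $y$-SCLF has critical points in $\Omega$, so none is convex or homogeneous. Indeed, suppose that $\nabla V\ne0$ on $\Omega$. Then all trajectories of $-\nabla V$ enter the unit ball. The degree argument above shows that $\nabla V$ has nonzero degree on large spheres, and hence on all spheres centered at $0$. But some of these spheres miss $U$, and $\nabla_gV\ne0$ on them. There $\nabla V$ has positive inner product with $g\nabla_gV$, whose degree is $0$.

\section{Exponential stabilization of the trolley with linear noise}

The choice made in~\cite{ZV} is $\vartheta(y)=\lambda y_2$. The candidate function used there, which comes from~\cite{NTWY}, depends on $y_1,y_2$ only through $y_1^2+y_2^2$. Hence $\nabla_gV=0$ on the axis $y_1=y_2=0$, and the feedback of~\cite{ZV} vanishes on it. So does the noise. Every point of the axis is thus an equilibrium of the closed-loop $y$-equations, and the candidate is not a $y$-SCLF for this noise.

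By Theorem~\ref{main}, the noise itself is adequate for every $\lambda\ne0$. Here an explicit function is available. We keep the concavity across the axis used in~\cite{NTWY} and add a term that moves the characteristic set off the plane $y_2=0$. Put
$$\rho=y_1^2+y_2^2,\qquad\theta=4y_3-2y_1y_2,\qquad R=\sqrt{\rho^2+\theta^2},$$
so that $\sqrt R$ is the Kor\'anyi gauge, and define
\begin{equation}\label{explicit}
V=2R-\rho+\tfrac14\,y_2\sqrt R .
\end{equation}

\begin{theorem}\label{exp}
There are absolute constants $K,\gamma>0$ with the following property. Let $\vartheta=\lambda y_2$ with $\lambda\ne0$. Then $V^3\in C^2(\R^3)$ is a $y$-SCLF for~\eqref{trolley} with the small control property. The continuous feedback
$$h=-K\lambda^2\nabla_gV,\qquad h(0)=0,$$
makes~\eqref{trolley} globally asymptotically $y$-stable in probability, and
$$\mathbb E\,V^3(y^\xi(t))\le e^{-3\gamma\lambda^2t}\,V^3(\xi).$$
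\end{theorem}

\begin{proof}
Since $y_2^2\le\rho\le R$, we have $\frac34R\le V\le\frac94R$. Direct differentiation on $\Omega$ gives
$$g_1R=\frac{2(y_1\rho+y_2\theta)}R,\qquad g_2R=\frac{2(y_2\rho-y_1\theta)}R,\qquad g_2^2R=\frac{6\rho-(g_2R)^2}R.$$
It follows that
$$\|\nabla_gR\|=\|\nabla_g\rho\|=2\sqrt\rho,\qquad\|\nabla_g\sqrt R\|=\sqrt{\rho/R},\qquad|g_2^2\sqrt R|\le3\rho R^{-3/2}.$$
Hence $\|\nabla_gV\|\ge2\sqrt\rho-\frac12\sqrt R$, so $\rho\le R/16$ on $\Sigma(V)$. On this set,
$$g_2^2V\le12\frac\rho R-2+\frac14\Big(2\Big(\frac\rho R\Big)^{1/2}+3\Big(\frac\rho R\Big)^{3/2}\Big)<-1.$$
Suppose that $y_2=0$ at a point of $\Sigma(V)$. Then $0=g_1V=2y_1(2\rho/R-1)$, so $y_1=0$. But then $g_2V=\frac14\sqrt R\ne0$, a contradiction. Therefore $y_2^2g_2^2V<0$ on $\Sigma(V)$.

The functions $V$, $\|\nabla_gV\|^2$ and $y_2^2g_2^2V$ are homogeneous of degree $2$ under the dilations $(ty_1,ty_2,t^2y_3)$, $t>0$. By compactness of $\{R=1\}$, there are $K_0,\gamma>0$ such that
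$$-K_0\|\nabla_gV\|^2+\tfrac12y_2^2g_2^2V\le-\gamma V\quad\text{on }\Omega.$$
Take $K=K_0+2$. Since $y_2^2\le\frac43V$,
$$\cL_hV^3=3\lambda^2V^2\Big(-K\|\nabla_gV\|^2+\frac12y_2^2g_2^2V+\frac{y_2^2}V(g_2V)^2\Big)\le-3\gamma\lambda^2V^3.$$
The function $V^3$ is homogeneous of degree $6$. Its derivatives of order at most two have degree at least $2$, so they tend to zero at the origin. Thus $V^3\in C^2(\R^3)$. The bound $\|h\|\le C\lambda^2\sqrt R$ gives the continuity of $h$ and the small control property. Stability follows as in the proof of Theorem~\ref{main}. By Ito's formula, $e^{3\gamma\lambda^2t}V^3(y^\xi(t))$ is a nonnegative local supermartingale, which gives the estimate.
\end{proof}

\section{Conclusion}

For driftless systems satisfying (A1) and (A2), the existence of a stochastic control Lyapunov function is decided by the set where the noise is nonzero: this set must accumulate at the origin and at infinity. When it does not, no feedback that depends on $y$ alone and is smooth outside the origin gives global asymptotic $y$-stability in probability. In this class, the Lyapunov approach therefore covers every case in which such a feedback exists. The general construction gives no convergence rate, and it yields the small control property only after attenuation of the noise. For the trolley with the noise of~\cite{ZV}, Theorem~\ref{exp} provides both without attenuation.

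\end{document}
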